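# A piecewise linear homeomorphism in three variables with no nonsingular gradient consistent smoothing function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing methods for $F(x)=0$, such as the Fletcher-Reeves type method of Narushima and Yabe, are analyzed under the hypothesis that the smoothed Jacobians are nonsingular. We ask whether every piecewise affine homeomorphism $F$ of $\mathbf R^n$ has such a smoothing that is also gradient consistent. The latter means that its Jacobians approach the Clarke Jacobian $\partial F(x)$ as $(t,x')\to(+0,x)$. We prove that the answer is yes for $n\le2$ and no for every $n\ge3$. The counterexample has the form $Ax+C|Bx|$. For all small $t$, each of its gradient consistent smoothings loses local injectivity near the solution, and so does each smoothing obtained from convex approximations of the absolute values. In a larger dimension, an absolute value equation has the same defect even if consistency is required only componentwise.

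**Key words:** *nonsmooth equations, smoothing function, gradient consistency, piecewise affine homeomorphism, absolute value equation*

**Mathematics Subject Classification:** *65H10, 90C33, 49J52*

## 1 Introduction

We study smoothing methods for the system

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

where $F$ is locally Lipschitz. Such systems arise from complementarity problems and variational inequalities [8], and their piecewise linear models are written in terms of absolute values [9]. A smoothing method replaces $F$ by a family of differentiable maps.

**Definition 1.1.** We call $\tilde F(t,x)$ a *smoothing function* of $F$ if it is $C^1$ for $t>0$, $\tilde F(0,\cdot)=F$, and $\tilde F(t,x)\to F(x)$ for each $x$ as $t\to+0$.

Qi, Sun and Zhou [18] applied Newton's method to the equations $t=0$, $\tilde F(t,x)=0$. Narushima [16] and Narushima and Yabe [17] avoided matrices by applying conjugate gradient methods to

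$$\Psi(t,x)=\tfrac12\{t^2+\|\tilde F(t,x)\|^2\}. \tag{1.2}$$

Their convergence theorems assume that the Jacobian $D_x\tilde F(t,x)$ is nonsingular for $t>0$ in the region containing the iterates.

This is a hypothesis on $\tilde F$, which the user chooses, and one would prefer a hypothesis on $F$. For linear complementarity problems such a hypothesis is available. Unique solvability for all right-hand sides gives a $P$-matrix, and then the usual smoothings have nonsingular Jacobians [8]. It is natural to hope that the theory of [17] extends in this way to all uniquely solvable piecewise affine systems, provided that the smoothing is well chosen. We allow any smoothing with the following property, where $\partial F$ denotes the Clarke Jacobian.

**Definition 1.2.** Let $\mathcal J(x)$, $x\in\mathbf R^n$, be nonempty compact sets of matrices. A smoothing function is *consistent with* $\mathcal J$ if, for every $x$,

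$$\operatorname{dist}\big(D_x\tilde F(t,x'),\mathcal J(x)\big)\to0\qquad\text{as }t\to+0,\ x'\to x. \tag{1.3}$$

It is *gradient consistent* if it is consistent with $\partial F$. It is *componentwise gradient consistent* if each $\tilde F_i$ satisfies (1.3) with $\partial F_i$.

This is the vector form of the condition of Chen [5] and of Burke, Hoheisel and Kanzow [1], with local boundedness of the derivatives included. It holds for mollification and for the Chen-Mangasarian smoothings of the plus function [4]. It is stronger than the pointwise Jacobian consistency of [6], in which $x'=x$. Our negative result does not address that weaker notion.

The closest earlier results concern approximation by diffeomorphisms, a subject that goes back to Munkres [15]. Piecewise affine homeomorphisms can be approximated by diffeomorphisms in Sobolev norms for $n=2$ (Mora-Corral and Pratelli [14]) and for $n=3,4$ (Campbell, D'Onofrio and Vítek [2]). They can be approximated by injective $C^1$ maps in every dimension (Campbell and Soudský [3]). These results do not keep the derivatives near $\partial F$. Kondo and Tanaka [12] obtained nonsingular approximations of Lipschitz maps whose Clarke Jacobians contain only nonsingular matrices. They also observed that exotic spheres [13] obstruct approximation when this condition fails at a single point. That obstruction comes from diffeomorphisms of the sphere $\mathbb S^{n-1}$ that do not extend to the ball, and it vanishes for $n\le6$ [12, Remark 1.16].

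We show that, under gradient consistency, the exact threshold is $n=3$.

- For every $n\ge3$, there is a homeomorphism $Ax+C|Bx|$ of $\mathbf R^n$ all of whose gradient consistent smoothings lose local injectivity near the solution for small $t$. The same happens whenever the absolute values are replaced by convex smoothing functions. In some larger dimension, componentwise consistency already forces this failure (Theorem 4.3).
- For $n\le2$, every piecewise affine homeomorphism has a gradient consistent smoothing whose Jacobians have uniformly bounded inverses (Theorem 5.2).

The idea of the counterexample is that consistency preserves linear inequalities on the Jacobian, such as positivity of the trace. A $3\times3$ matrix with positive trace and negative determinant has exactly one negative eigenvalue. We arrange that the corresponding eigenvector has degree one on spheres around the solution, so that it cannot be continued inside.

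Section 2 recalls the framework of [17] and the facts that we use. Section 3 constructs the example, and Section 4 proves that its smoothings degenerate. Section 5 treats planar systems.

## 2 Preliminaries

We first recall the part of the method of [17] that we need. Let $\bar t\in(0,1]$ and $\bar\gamma\in(0,1)$. For $v=(t,x)$, put

$$\gamma(v)=\bar\gamma\min\{1,\Psi(v)\},\qquad \Omega=\{v\mid t\ge\bar t\gamma(v)\}.$$

The iterates start at $t=\bar t$ and remain in $\Omega$. The search direction has the form

$$d=(\bar t\gamma(v)-t,\ \tilde d),\qquad\text{where }\tilde d=0\text{ if }\nabla_x\Psi(v)=0. \tag{2.1}$$

The same holds for the method of [16]. Global convergence is stated in [17, Theorem 4.7] under three assumptions:

- **A1.** For each $t>0$, $\|\tilde F(t,x)\|\to\infty$ as $\|x\|\to\infty$.
- **A2.** $\nabla\Psi$ is Lipschitz continuous near the initial level set.
- **A3.** $D_x\tilde F(v)$ is nonsingular for all $v\in\Omega$ with $t>0$.

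Our subject is A3. We make no claim about A2, which forces $\|F\|^2$ to be differentiable near a solution and thus restricts $F$ itself.

Next, we fix some notation. Vectors carry the Euclidean norm and matrices the operator norm. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbf R^3$. We put $\operatorname{Sign}(s)=\{s/|s|\}$ for $s\neq0$ and $\operatorname{Sign}(0)=[-1,1]$. A continuous map is *piecewise affine* if it is affine on each cell of a finite polyhedral subdivision.

Besides elementary degree and covering space theory, we use the following facts.

- **F1** [7]. If every matrix in $\partial F(x)$ is nonsingular, then $F$ is a local homeomorphism at $x$.
- **F2** [20]. A piecewise affine homeomorphism of $\mathbf R^n$ is bi-Lipschitz, and the determinants of its pieces have the same nonzero sign.
- **F3** [19, Section 3.5]. Every even $C^\infty$ function on $\mathbb S$ equals $x\mapsto\int_{\mathbb S}|b^Tx|\,c(b)\,db$ for some even continuous $c$. This integral vanishes identically for an even continuous $c$ only if $c=0$.
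- **F4** [10, Section 3.D]. The loop of rotations about a fixed axis through the angles $0\le\phi\le2\pi$ is not null-homotopic in $GL(3,\mathbf R)$.

We also need two simple properties of consistency.

**Lemma 2.1.** *(i) Suppose that $\tilde F$ is consistent with some $\mathcal J$. Then, on each compact set, $D_x\tilde F(t,\cdot)$ is bounded uniformly for small $t$, and $\tilde F(t,\cdot)\to F$ uniformly.*

*(ii) A smoothing function $\varphi(t,s)$ of $|s|$ that is convex in $s$ is gradient consistent.*

*Proof.* (i) Otherwise the Jacobians would be unbounded along a sequence with $t_k\to0$ and $x_k\to x$, contrary to (1.3). Thus the maps are equi-Lipschitz on balls, and pointwise convergence is locally uniform.

(ii) For $h>0$ and $|s'-s|\le h$, convexity gives

$$\frac{\varphi(t,s-h)-\varphi(t,s-2h)}h\le \partial_s\varphi(t,s')\le\frac{\varphi(t,s+2h)-\varphi(t,s+h)}h .$$

If $h$ is small, both bounds converge to elements of $\operatorname{Sign}(s)$ as $t\to+0$. □

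## 3 Proposed Example

We first construct a homogeneous map that is smooth away from the origin, and then make it piecewise linear.

Write $x=(w,z)\in\mathbf C\times\mathbf R=\mathbf R^3$. Put $A_0=\operatorname{diag}(1,1,-2)$, and let $\tau=\log(|w|/|z|)$ for $wz\ne0$. Fix $\psi_0\in C^\infty(\mathbf R)$ with $\psi_0=2\pi$ on $(-\infty,-1]$, $\psi_0=0$ on $[0,\infty)$, and $0<\psi_0<2\pi$ in between. For $T>0$, define

$$\psi(\tau)=\psi_0(\tau/T),\qquad \omega(\psi)=\frac{2(1-\cos\psi)}{2+\cos\psi},\qquad S(\tau)=\exp\Big(-\int_\tau^0\omega(\psi(s))\,ds\Big)\in(0,1],$$

$$M_+=\frac{3Se^{i\psi}}{2+\cos\psi},\qquad R_+=\frac{6S}{2+\cos\psi},\qquad M_-=2-M_+,\qquad R_-=4-R_+ .$$

Our model is

$$G(w,z)=\big(M_\pm(\tau)w,\ -R_\pm(\tau)z\big)\qquad(\pm z>0,\ w\neq0). \tag{3.1}$$

For $\tau\ge0$, we have $G(x)=A_0x$. For $\tau\le-T$, the map is $S(-T)A_0$ if $z>0$ and $(2-S(-T))A_0$ if $z<0$. Hence $G$ extends to a positively homogeneous map that is $C^\infty$ on $\mathbf R^3\setminus\{0\}$. It commutes with the rotations $O_\phi(w,z)=(e^{i\phi}w,z)$, and $E(x)=G(x)-A_0x$ is even. Between the north pole and the equator, $G$ makes one full twist.

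Dropping the subscripts $\pm$, we have

$$DG=\Lambda+p\,\nabla\tau^T,\qquad \Lambda(w,z)=(Mw,-Rz),\qquad p=(M'w,-R'z), \tag{3.2}$$

where $\Lambda$ is the linear map with the coefficients $M,R$ frozen at the base point. The rank-one term vanishes near the set $wz=0$, apart from the origin. The amplitude $S$ was chosen to make the next lemma hold.

**Lemma 3.1.** *If $T$ is sufficiently large, then $\operatorname{Re}M_->0$ and $R_->0$. Moreover, for all $x\neq0$ and $s\in[0,1]$,*

$$\operatorname{tr}DG(x)=0,\qquad\det(\Lambda+s\,p\nabla\tau^T)<0 .$$

*Proof.* For $\xi\in\mathbf C$ and $\zeta\in\mathbf R$, we have $\nabla\tau^T(\xi w,\zeta z)=\operatorname{Re}\xi-\zeta$. It follows that

$$\operatorname{tr}DG=2\operatorname{Re}M-R+(\operatorname{Re}M+R)', \tag{3.3}$$

and, whenever $MR\neq0$,

$$\det(\Lambda+s\,p\nabla\tau^T)=-|M|^2R\,\Big\{1+s\Big(\operatorname{Re}\frac{M'}M-\frac{R'}R\Big)\Big\}. \tag{3.4}$$

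Since $S'=\omega(\psi)S$, we have $\operatorname{Re}M_+=S-S'$ and $R_+=2S+S'$. Thus (3.3) vanishes for $(M_+,R_+)$. It is linear in $(M,R)$ and vanishes for the constant pair $(2,4)$, so it also vanishes for $(M_-,R_-)$. Because $|M_+|/R_+=1/2$, the expression in braces in (3.4) equals $1$ for $z>0$.

It remains to treat (3.4) for $z<0$. Let $u\in(0,1)$. Then

$$S\psi\le\max_{[-u,0]}\psi_0\quad(\tau\ge-uT),\qquad S\psi\le2\pi\exp\Big(-T\int_{-u}^0\omega(\psi_0(s))\,ds\Big)\quad(\tau\le-uT).$$

Letting first $T\to\infty$ and then $u\to0$ shows that $\sup S\psi\to0$. Also, $\sup|\psi'|\to0$.

The quotients $M_+/S$ and $R_+/S$ are fixed smooth functions of $\psi$, with values $1$ and $2$ at $\psi=0$, and $\omega(0)=0$. Therefore,

$$|M_+-S|+|R_+-2S|+|M_+'|+|R_+'|\le\text{const}\cdot(S\psi+|\psi'|)\to0$$

uniformly in $\tau$. Since $2-S\ge1$, for large $T$ we obtain $\operatorname{Re}M_-\ge1/2$, $R_-\ge1$ and $|M_-'/M_-|+|R_-'/R_-|<1$. This proves the lemma. □

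We fix such a $T$. By compactness of $\mathbb S$, there is $\delta>0$ such that

$$\|J-DG(x)\|\le3\delta\ \text{ for some }x\ne0\quad\Longrightarrow\quad\det J<0. \tag{3.5}$$

The following lemma is the topological obstruction.

**Lemma 3.2.** *There is no continuous map $J:\mathbb B\to\mathbf R^{3\times3}$ with $\det J<0$ and $\operatorname{tr}J\ge0$ on $\mathbb B$ and $\|J-DG\|\le3\delta$ on $\mathbb S$.*

*Proof.* Suppose that $J$ exists. By (3.5), the segment from $J(x)$ to $DG(x)$, $x\in\mathbb S$, consists of matrices with negative determinant and nonnegative trace. After extending $J$ along these segments over a shell and rescaling, we may assume that $J=DG$ on $\mathbb S$.

The number of negative eigenvalues of $J(x)$, counted with algebraic multiplicity, is odd because $\det J<0$. It is not three because $\operatorname{tr}J\ge0$. Thus there is exactly one, and its spectral projection $\Pi(x)$ is continuous. Since $\mathbb B$ is simply connected, there is a continuous unit eigenvector $\ell:\mathbb B\to\mathbb S$ for this eigenvalue.

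At the poles $\pm e_3$, the matrix $J$ is a positive multiple of $A_0$. We may therefore assume that $\ell(e_3)=e_3$, and we have $\ell(-e_3)=\pm e_3$. On $\mathbb S$, symmetry gives $\ell(O_\phi x)=\pm O_\phi\ell(x)$, and the sign is $+$ by continuity in $\phi$. Let $x_\theta=(\sin\theta,0,\cos\theta)$, $0\le\theta\le\pi$.

*The case $\ell(-e_3)=-e_3$.* The paths $\ell(x_\theta)$ and $x_\theta$ are homotopic in $\mathbb S$ with fixed end points. Rotating this homotopy by $O_\phi$ gives a homotopy from $\ell|_{\mathbb S}$ to the identity. This is impossible, because $\ell|_{\mathbb S}$ extends over $\mathbb B$.

*The case $\ell(-e_3)=e_3$.* Consider paths in $GL(3,\mathbf R)$ with end points in the convex set $\mathcal D=\{\operatorname{diag}(a,a,-b)\mid a,b>0\}$. Such a path can be closed inside $\mathcal D$. The class of the resulting loop is unchanged by deformations that keep the end points in $\mathcal D$. We compute this class for $J(x_\theta)$ in two ways.

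First, deform $J$ linearly to $I-2\Pi$. The negative eigenvalue moves to $-1$. The other two lie outside $(-\infty,0]$ and move to $1$. Hence the matrices remain nonsingular. Next, write $\Pi=\ell k^T$ with $k^T\ell=1$, and deform $k$ linearly to $\ell$. The matrices remain involutions, and we arrive at $I-2\ell\ell^T$. Since $\ell(x_\theta)$ is a loop in $\mathbb S$, it can be contracted. Thus the class is trivial.

Second, Lemma 3.1 deforms $J(x_\theta)$ to $\Lambda(x_\theta)$. On the upper half of the meridian, the argument of $M$ runs from $2\pi$ to $0$. On the lower half, $\operatorname{Re}M>0$. Hence the class is that of a full turn of rotations multiplied by $\operatorname{diag}(1,1,-1)$, which is nontrivial by F4. This is a contradiction. □

We now pass to a piecewise linear map by discretizing the integral representation F3, as in the theory of zonoids [19].

**Proposition 3.3.** *Let $A=A_0+(\delta/2)I$. There are unit vectors $b_1,\dots,b_m$ and vectors $c_1,\dots,c_m$ in $\mathbf R^3$ such that*

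$$F_*(x)=Ax+\sum_{j=1}^m|b_j^Tx|\,c_j=Ax+C|Bx|$$

*is a homeomorphism of $\mathbf R^3$, and the sets*

$$\mathcal J_*(x)=\Big\{A+\sum_{j=1}^m\sigma_jc_jb_j^T\ \Big|\ \sigma_j\in\operatorname{Sign}(b_j^Tx)\Big\}\supset\partial F_*(x)$$

*have the following properties for all $J\in\mathcal J_*(x)$:*

$$\operatorname{tr}J=3\delta/2\quad(x\in\mathbf R^3),\qquad\|J-DG(x)\|\le\delta\quad(x\ne0). \tag{3.6}$$

*Proof.* By F3 and homogeneity, there is an even continuous $c:\mathbb S\to\mathbf R^3$ with

$$E(x)=\int_{\mathbb S}|b^Tx|\,c(b)\,db,\qquad DE(x)=\int_{\mathbb S}\operatorname{sign}(b^Tx)\,c(b)b^T\,db\quad(x\ne0).$$

We claim that the odd function $g(b)=b^Tc(b)$ vanishes. Since $\operatorname{tr}DE=0$, the function $U(x)=\int\operatorname{sign}(b^Tx)g(b)\,db$ is zero. Put $U_i(x)=\int|b^Tx|\,(e_i^Tb)g(b)\,db$. In the sense of distributions,

$$(e_i^Tb)\,\Delta|b^Tx|=\partial_i\operatorname{sign}(b^Tx),$$

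and so $\Delta U_i=\partial_iU=0$. Thus $U_i$ is harmonic and homogeneous of degree one, hence linear. It is also even, so $U_i=0$. By F3, $(e_i^Tb)g(b)=0$ for $i=1,2,3$, which proves the claim.

Partition $\mathbb S$ into finitely many Borel cells of diameter at most $h$. Choose $b_j$ in the $j$th cell, and let $c_j$ be $c(b_j)$ times the area of that cell. Then $b_j^Tc_j=0$, which gives the first relation in (3.6).

Let $x\in\mathbb S$ and $\sigma_j\in\operatorname{Sign}(b_j^Tx)$. If $|b_j^Tx|>h$, then $\operatorname{sign}(b^Tx)=\sigma_j$ throughout the $j$th cell. The remaining cells lie in the band $|b^Tx|\le2h$, whose area is at most $8\pi h$. Hence

$$\Big\|\sum_j\sigma_jc_jb_j^T-DE(x)\Big\|\le4\pi\operatorname{osc}(h)+16\pi h\max\|c\|,$$

where $\operatorname{osc}$ is the modulus of continuity of $c(b)b^T$. For small $h$, the right-hand side is at most $\delta/2$. By homogeneity, this gives the second relation in (3.6).

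By (3.5) and F1, $F_*$ is a local homeomorphism on $\mathbf R^3\setminus\{0\}$. Since $F_*(x)=Jx$ for $J\in\mathcal J_*(x)$, it has no zero there. By homogeneity it is a proper map of $\mathbf R^3\setminus\{0\}$ into itself, and hence a covering. This space is simply connected, so $F_*$ is a homeomorphism. □

## 4 Degeneracy of Consistent Smoothing Functions

Lemma 3.2 already forces singular Jacobians. To show that injectivity is lost as well, we must exclude injective maps with critical points. The next lemma does this.

**Lemma 4.1.** *Let $f$ be a $C^1$ map from a neighborhood of $\mathbb B$ into $\mathbf R^3$ that is locally injective at each point of $\mathbb B$. Suppose that $Df\ne0$ on $\mathbb B$ and that $\det Df<0$ at some point of $\mathbb B$. Then $Df$ is a uniform limit on $\mathbb B$ of continuous matrix fields with negative determinant.*

*Proof.* By compactness, $f$ is injective on all balls of some fixed radius centered in $\mathbb B$. For small $h>0$, $x\in\mathbb B$ and $\|y\|\le2$, put

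$$\Theta(x,y)=\frac{f(x+hy)-f(x-hy)}{2h}.$$

This map is odd in $y$ and vanishes only at $y=0$. As $h\to0$, it converges to $Df(x)y$ in the $C^1$ norm in $y$, uniformly in $x$. By homotopy invariance, its degree at $y=0$ does not depend on $(x,h)$. The degree equals $\operatorname{sign}\det Df(x)$ whenever this determinant is nonzero. Hence the degree is $-1$, and $\det Df\le0$ on $\mathbb B$.

We first modify $Df$ near the compact set $Z=\{x\in\mathbb B\mid\operatorname{rank}Df(x)=1\}$. Choose a compact neighborhood $N$ of $Z$ in $\mathbb B$ on which the largest singular value $\lambda(x)$ of $Df(x)$ is simple. Choose a continuous $\chi:\mathbb B\to[0,1]$ that equals $1$ near $Z$ and is supported in the relative interior of $N$.

For $x\in N$, take equally oriented orthonormal frames of the domain and the range whose last vectors are corresponding singular vectors for $\lambda(x)$. Such frames can be chosen continuously near each point. In the resulting coordinates $(u,l)\in\mathbf C\times\mathbf R$,

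$$Df(x)(u,l)=(\alpha u+\beta\bar u,\ \lambda l),\qquad\det Df(x)=\lambda(|\alpha|^2-|\beta|^2).$$

Thus $|\alpha|\le|\beta|$, and the continuous function $|\beta|$ vanishes exactly on $Z$. Let $\eta>0$ be so small that $|\beta|\ge\eta/4$ at all points of $N$ where $\chi<1$. We shall construct a continuous matrix field $K$ on $N$ such that

$$K(x)(u,l)=(\kappa\bar u,0),\qquad|\kappa|=1,\qquad\operatorname{Re}(\kappa\bar\beta)\ge0\ \text{ if }|\beta|\ge\eta/4. \tag{4.1}$$

Write $\Theta=(\Theta_1,\Theta_2)\in\mathbf C\times\mathbf R$, suppressing $x$. For small $h$ and $|u|\le1$, the function $\Theta_2(u,l)$ is strictly increasing in $l\in[-1,1]$. It has a unique zero $l(u)$, which tends to $0$ uniformly as $h\to0$. The function $\varphi(u)=\Theta_1(u,l(u))$ is continuous, odd and nonzero for $u\ne0$. It converges to $\alpha u+\beta\bar u$, uniformly in $x$ and $u$. The homotopy

$$\Big(\Theta_1\big(u,(1-s)l+s\,l(u)\big),\ (1-s)\Theta_2(u,l)+s\,(l-l(u))\Big),\qquad0\le s\le1,$$

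vanishes only at the origin and joins $\Theta$ to $(\varphi(u),l-l(u))$. Therefore $\varphi$ has winding number $-1$ on $|u|=1$.

It follows that $u\varphi(u)$ has a continuous argument $\vartheta(u)$ on the unit circle. The difference $\vartheta(-u)-\vartheta(u)$ is a constant multiple of $2\pi$ and is odd in $u$. Hence $\vartheta$ is even.

Let $\vartheta^*$ be the median of $\vartheta$ with respect to arc length. It is unique because $\vartheta$ is continuous on a connected set, and it is $1$-Lipschitz with respect to the uniform norm of $\vartheta$. Define $K$ by $\kappa=e^{i\vartheta^*}$. Rotations of the two frames shift $\vartheta$ by a constant, and simultaneous conjugation changes its sign. In both cases $\kappa$ transforms as $\beta$ does. Reversing both singular vectors leaves $\varphi$ unchanged. Thus $K$ is independent of the frames and is continuous on $N$.

Suppose that $|\beta|\ge\eta/4$. Then $u\varphi(u)/\beta$ converges uniformly to $1+(\alpha/\beta)u^2$. Since $|\alpha/\beta|\le1$, the real part of this limit is at least $1/2$ on two antipodal arcs that together make up two thirds of the circle. For small $h$, uniformly in $x$, the function $\vartheta$ therefore stays within $\pi/2$ of one value of $\arg\beta$ on the first arc. By evenness, it stays within $\pi/2$ of the same value on the second arc. The median then does so too, which proves (4.1).

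Now put $J_1=Df+\eta\chi K$, with $J_1=Df$ outside $N$. Where $\chi>0$,

$$\det J_1=\lambda\big(|\alpha|^2-|\beta+\eta\chi\kappa|^2\big)\le-\lambda\eta\chi\,\{2\operatorname{Re}(\kappa\bar\beta)+\eta\chi\}<0 .$$

The last inequality follows from (4.1) if $|\beta|\ge\eta/4$, and from $\chi=1$ otherwise. Where $\chi=0$, the matrix $J_1=Df$ has rank at least two and nonpositive determinant. Thus the cofactor matrix $\operatorname{cof}J_1$ never vanishes. With the Frobenius norm $\|\cdot\|_F$, we obtain

$$\det(J_1-s\operatorname{cof}J_1)=\det J_1-s\|\operatorname{cof}J_1\|_F^2+O(s^2)<0$$

on $\mathbb B$ for all small $s>0$. Since $\eta$ and $s$ can be arbitrarily small, the proof is complete. □

Combining the two lemmas gives an obstruction for a single differentiable map.

**Proposition 4.2.** *Let $r>0$, and let $f$ be a $C^1$ map from a neighborhood of $r\mathbb B$ into $\mathbf R^3$. Suppose that $\operatorname{tr}Df>0$ on $r\mathbb B$ and $\|Df-DG\|\le2\delta$ on $r\mathbb S$. Then $f$ fails to be locally injective at some point of $r\mathbb B$.*

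*Proof.* Since $DG$ is homogeneous of degree zero, we may take $r=1$. If $f$ were locally injective on $\mathbb B$, then Lemma 4.1 would apply by (3.5). A sufficiently close approximation of $Df$ would contradict Lemma 3.2. □

We say that a smoothing function *degenerates at the origin* if, for every $r>0$ and all sufficiently small $t>0$, the map $\tilde F(t,\cdot)$ fails to be locally injective at some point of norm at most $r$. Its Jacobian is necessarily singular at that point. We can now prove the main theorem.

**Theorem 4.3.** *(i) For every $n\ge3$, there is a homeomorphism $F(x)=Ax+\sum_j|b_j^Tx|c_j$ of $\mathbf R^n$ such that every gradient consistent smoothing function of $F$ degenerates at the origin. So does every function*

$$\tilde F(t,x)=Ax+\sum_j\varphi_j(t,b_j^Tx)\,c_j \tag{4.2}$$

*in which the $\varphi_j$ are gradient consistent smoothing functions of the absolute value, for instance convex ones.*

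*(ii) For some $n$, there are $n\times n$ matrices $\hat A$ and $\hat B$ such that $F(u)=\hat Au-|\hat Bu|$ is a homeomorphism of $\mathbf R^n$, and every componentwise gradient consistent smoothing function of $F$ degenerates at the origin.*

*Proof.* Let $x\in\mathbf R^3$, and let $A,B,C$ be as in Proposition 3.3. For (i), take $y\in\mathbf R^{n-3}$ and

$$F(x,y)=(F_*(x),y),\qquad\mathcal K(x,y)=\{\operatorname{diag}(J,I)\mid J\in\mathcal J_*(x)\}.$$

For (ii), take $y\in\mathbf R^m$ and

$$F(x,y)=(Ax+Cy,\ y-|Bx|),\qquad\mathcal K(x,y)=\left\{\begin{pmatrix}A&C\\-\operatorname{diag}(\sigma)B&I\end{pmatrix}\ \middle|\ \sigma_j\in\operatorname{Sign}(b_j^Tx)\right\}.$$

Both maps have the stated form. The second is a homeomorphism because $F(x,y)=(q_1,q_2)$ is equivalent to $F_*(x)=q_1-Cq_2$ and $y=q_2+|Bx|$.

Every smoothing function named in the theorem is consistent with the corresponding $\mathcal K$. For convex $\varphi_j$, this uses Lemma 2.1(ii). Each matrix in $\mathcal K(x,y)$ has lower right block $I$, and the Schur complement of this block belongs to $\mathcal J_*(x)$. Moreover, the second block of $F$ is $y-Y(x)$, where $Y=0$ in (i) and $Y=|Bx|$ in (ii).

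Write $\tilde F=(P,Q)$ according to these blocks, and fix $r>0$. By consistency, compactness and Lemma 2.1(i), for small $t$ we have

$$\|D_yQ(t,x,y)-I\|\le\tfrac12,\qquad\|Q(t,x,Y(x))\|\le\tfrac r4\qquad(\|x\|\le2r,\ \|y-Y(x)\|\le r).$$

Hence $y\mapsto y-Q(t,x,y)$ is a contraction of the closed ball of radius $r$ about $Y(x)$ into its interior. Its fixed point $y_t(x)$ solves $Q=0$ and is $C^1$ for $\|x\|<2r$. Put $f_t(x)=P(t,x,y_t(x))$. When $n=3$, simply put $f_t=\tilde F(t,\cdot)$. Then

$$Df_t=D_xP-D_yP\,(D_yQ)^{-1}D_xQ .$$

Let $t_k\to+0$ and $x_k\to x$ in $r\mathbb B$. The sequence $y_{t_k}(x_k)$ is bounded. Applying (1.3) along its convergent subsequences gives

$$\operatorname{dist}\big(Df_{t_k}(x_k),\mathcal J_*(x)\big)\to0 .$$

By (3.6), compactness and the continuity of $DG$ on $r\mathbb S$, the map $f_t$ satisfies the hypotheses of Proposition 4.2 for all small $t$. Thus $f_t$ is not locally injective at some $x\in r\mathbb B$.

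Since $\tilde F(t,x',y_t(x'))=(f_t(x'),0)$, the map $\tilde F(t,\cdot)$ is not locally injective at $(x,y_t(x))$. The norm of this point is at most a fixed multiple of $r$, and $r$ was arbitrary. □

**Remark 4.4.** The regularization $\tilde F(t,x)+tx$ suggested in [17] preserves consistency with $\mathcal K$. Hence the regularized functions also degenerate at the origin.

We next state the consequence for the framework of Section 2.

**Corollary 4.5.** *Let $F$ and $\tilde F$ be as in Theorem 4.3, and let $\bar t\in(0,1]$ and $\bar\gamma\in(0,1)$. For all small $t>0$, there are $x_t$ and $q_t$, both tending to $0$ with $t$, with the following property. For the uniquely solvable system $F(x)-q_t=0$ and its smoothing function $\tilde F-q_t$, the point $(t,x_t)$ belongs to $\Omega$ and violates A3. The direction (2.1) vanishes there, although $F(x_t)\ne q_t$.*

*If $\tilde F$ is given by (4.2) with $\varphi_j(t,s)=\sqrt{s^2+t^2}$, as used in [17], then A3 fails for every right-hand side.*

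*Proof.* By Theorem 4.3, we can choose $x_t\to0$ and unit vectors $\nu_t$ with $D_x\tilde F(t,x_t)^T\nu_t=0$. For $t\le\bar t\bar\gamma$, put

$$q_t=\tilde F(t,x_t)\pm\Big(\frac{2t}{\bar t\bar\gamma}-t^2\Big)^{1/2}\nu_t,$$

with the sign chosen so that $q_t\ne F(x_t)$. Lemma 2.1(i) gives $q_t\to0$. At $v=(t,x_t)$, we have $\nabla_x\Psi(v)=0$ and $\Psi(v)=t/(\bar t\bar\gamma)\le1$. Thus $\bar t\gamma(v)=t$, so $v\in\Omega$ and $d=0$.

In the last case, $\tilde F$ is positively homogeneous in $(t,x)$. Hence singular Jacobians occur for every $t>0$, in particular for $t=\bar t$. Since $\{\bar t\}\times\mathbf R^n\subset\Omega$ for every right-hand side, A3 fails. □

The corollary shows that the descent property [17, Proposition 3.4] cannot hold throughout $\Omega$ for these systems. We do not claim that a run started at $t=\bar t$ reaches the point $(t,x_t)$.

## 5 Planar Systems

In this section, we show that no such example exists for $n\le2$. The main step is to find a convolution kernel adapted to a vertex. The argument is in the spirit of variation diminishing kernels [11], and it uses a Pearson type IV density along a suitable line.

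We shall repeatedly use the following observation. If two matrices differ by rank at most one, then the determinant is affine on the segment between them.

**Lemma 5.1.** *Let $G$ be a positively homogeneous piecewise linear homeomorphism of $\mathbf R^2$. There are a probability density $\rho$ on $\mathbf R^2$ and a constant $c>0$ such that*

$$\Big|\det\int DG(x+u)\rho(u)\,du\Big|\ge c\qquad\text{for all }x\in\mathbf R^2.$$

*Proof.* The function $u\mapsto\det[G(u),G(-u)]$ is odd, so it vanishes at some unit vector $u$. By injectivity and homogeneity, $G(-u)$ is then a negative multiple of $G(u)$.

The assertion is invariant under linear changes of coordinates in the domain and the range. We may therefore assume that $G(e_1)=e_1$ and $G(-e_1)=-ae_1$ with $a>0$, and that $G=(g_1,g_2)$ preserves the upper and lower half-planes. By F2, there are $L,c_0>0$ such that $\det DG\ge c_0$ wherever $DG$ exists, and

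$$L^{-1}\le g_2(x)/x_2\le L\qquad(x_2\ne0).$$

Euler's identity $G(x)=DG(x)x$ gives $\partial_1(g_1/g_2)=x_2\det DG/g_2^2$. Fix $x$ with $x_2\ne0$, and put $\Gamma(\xi)=G(x_1+\xi,x_2)$. Integration yields

$$\frac{\det[\Gamma(\xi),\Gamma(\zeta)]}{x_2}\ge c_0L^{-4}(\xi-\zeta)\qquad(\xi>\zeta). \tag{5.1}$$

Let $\nu=\pi^{-1}\log a$, and define

$$k(\xi)=\frac{k_0e^{\nu\arctan\xi}}{1+\xi^2},\qquad\mu(\xi)=\frac{k(\xi)}{1+\xi^2},$$

where $k_0$ makes $\int k=1$. Direct differentiation gives

$$k'=(\nu-2\xi)\mu,\qquad2k+\xi k'=(2+\nu\xi)\mu .$$

Put

$$K(x)=\int DG(x_1+\xi,x_2)k(\xi)\,d\xi,\qquad m_j=\int\xi^j\Gamma(\xi)\mu(\xi)\,d\xi\quad(j=0,1).$$

Integration by parts and Euler's identity give

$$K(x)e_1=-\int\Gamma k'=2m_1-\nu m_0, \tag{5.2}$$

$$K(x)x=\int(\Gamma-\xi\Gamma')k=\int\Gamma\,(2k+\xi k')-\big[\xi k\Gamma\big]_{-\infty}^{\infty}=2m_0+\nu m_1 .$$

The boundary term vanishes because the two limits of $\xi k\Gamma$ are $k_0e^{\pi\nu/2}e_1$ and $k_0ae^{-\pi\nu/2}e_1$, which agree by the choice of $\nu$. Consequently,

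$$x_2\det K(x)=(4+\nu^2)\det[m_1,m_0]=(4+\nu^2)\iint_{\xi>\zeta}(\xi-\zeta)\det[\Gamma(\xi),\Gamma(\zeta)]\,\mu(\xi)\mu(\zeta)\,d\xi\,d\zeta .$$

By (5.1), there is $c>0$, independent of $x$, such that $\det K(x)\ge2c$ for $x_2\ne0$.

On each of the half-planes $\pm x_2>0$, the matrix $K(x)$ is a convex combination of the pieces of $G$. The weights are integrals of $k$ over intervals whose finite end points are linear in $x$. Thus $K$ is bounded and Lipschitz on each half-plane, and it has one-sided limits $K_\pm(x_1)$ on the horizontal axis. These limits have the same first column, because $-\int\Gamma k'$ in (5.2) is continuous on the whole plane. Hence every convex combination of $K_+(x_1)$ and $K_-(x_1)$ has determinant at least $2c$.

The average of $K$ over any disc of radius $\varepsilon$ is therefore within $O(\varepsilon)$ of a matrix with determinant at least $2c$, uniformly in the center. For small $\varepsilon$, its determinant is at least $c$. We take $\rho$ to be the convolution of the measure $k(\xi)d\xi$ on the horizontal axis with the uniform density on the disc of radius $\varepsilon$ about $0$. □

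The densities for the different vertices can now be patched together.

**Theorem 5.2.** *Let $n\le2$, and let $F$ be a piecewise affine homeomorphism of $\mathbf R^n$. Then $F$ has a gradient consistent smoothing function such that $\tilde F-F$, $D_x\tilde F$ and $(D_x\tilde F)^{-1}$ are bounded on $\{t>0\}\times\mathbf R^n$. In particular, A1 and A3 hold for every right-hand side and all $\bar t,\bar\gamma$.*

*Proof.* Let $F_t$ be the mollification of $F$ with a smooth probability density supported in the ball of radius $t$. It is gradient consistent. For $n=1$, we may take $\tilde F(t,\cdot)=F_{t/(1+t)}$ by F2. Let $n=2$.

Let $p_i$ be the vertices of the subdivision. Choose $r>0$ so small that the discs of radius $3r$ about them are disjoint and

$$F(p_i+x)=F(p_i)+G_i(x)\qquad(\|x\|\le3r),$$

where each $G_i$ is a positively homogeneous piecewise linear homeomorphism. With the density $\rho_i$ from Lemma 5.1, put

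$$G_{i,t}(x)=\int\{G_i(x+tu)-G_i(tu)\}\rho_i(u)\,du .$$

The expression in braces is bounded by a constant times $\|x\|$. Thus the integral converges, and $G_{i,t}\to G_i$ locally uniformly. Moreover,

$$G_{i,t}(x)=t\,G_{i,1}(x/t),\qquad DG_{i,t}(x)=\int DG_i(x+tu)\rho_i(u)\,du .$$

The last integral is continuous, being the convolution of a bounded function with an integrable one. Hence $G_{i,t}(x)$ is $C^1$ in $(t,x)$ for $t>0$. It is gradient consistent because $DG_i\in\partial G_i(x)$ almost everywhere near each $x$. By Lemma 5.1 and homogeneity, $|\det DG_{i,t}|$ is bounded away from zero, uniformly in $t$ and $x$.

Let $\chi:\mathbf R^2\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le r$ and equal to $0$ for $\|x\|\ge2r$. Define

$$\hat F(t,x)=F_t(x)+\sum_i\chi(x-p_i)\{F(p_i)+G_{i,t}(x-p_i)-F_t(x)\}.$$

Near $p_i$, its Jacobian is a convex combination of $DF_t(x)$ and $DG_{i,t}(x-p_i)$, plus a term containing $\nabla\chi$ that tends to zero uniformly. Therefore $\hat F$ is gradient consistent, and $\hat F-F$ and $D_x\hat F$ are bounded for small $t$.

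Let $c_0>0$ be the least absolute value of the determinants of the pieces of $F$. Two pieces that share an edge differ by rank at most one. By F2, all convex combinations of two such pieces satisfy $|\det|\ge c_0$. We distinguish three regions.

- If $\|x-p_i\|<r$, then $D_x\hat F(t,x)=DG_{i,t}(x-p_i)$, whose determinant is bounded away from zero.
- The compact annuli $r\le\|x-p_i\|\le2r$ contain no vertex. Thus $|\det|\ge c_0$ on $\partial F(x)$ there. Consistency and compactness give $|\det D_x\hat F|\ge c_0/2$ for small $t$.
- Elsewhere, $\hat F=F_t$. Outside the discs of radius $r$ about the vertices, distinct edges are a positive distance apart. Hence, for small $t$, the disc of radius $t$ about $x$ meets at most one edge, and $|\det DF_t(x)|\ge c_0$.

Thus all the required bounds hold for $0<t\le t_1$, with some $t_1>0$. We put $\tilde F(t,x)=\hat F(t_1t/(1+t),x)$ for $t>0$ and $\tilde F(0,\cdot)=F$. Finally, A1 follows because $F$ is bi-Lipschitz and $\tilde F-F$ is bounded. □

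## 6 Conclusion

We determined the dimensions in which every piecewise affine homeomorphism has a gradient consistent smoothing function with nonsingular Jacobians: they are $n=1$ and $n=2$. From dimension three on, unique and Lipschitz stable solvability does not suffice. Every gradient consistent smoothing of our example creates multiple solutions for suitable right-hand sides. Thus, within this class of smoothings, the nonsingularity hypothesis of [17] is a real restriction on the system, and regularization by $tx$ does not remove it.

Our construction gives no estimate for the number $m$ of absolute values. It would be of interest to find the least possible $m$, and the least dimension in Theorem 4.3(ii).
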